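# The Regret Bound of DenBand: A Counterexample and a Short Proof for a Repaired Ensemble

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DenBand (Wu, Wang, Li and Wang, WWW 2019) is an ensemble method for linear bandits whose parameter changes abruptly. Its main theorem asserts regret $O(\Gamma_T\sqrt{S_{\max}\ln T\ln S_{\max}})$, where $\Gamma_T$ counts the changes and $S_{\max}$ is the longest stationary period. We set out to simplify the proof. This cannot be done, because **the theorem is false**. On a two-arm instance with one change that meets every hypothesis, DenBand has regret at least $T/2$ with probability at least $1-2/T$. A second instance shows that no choice of its window length restores the bound.

We then prove the asserted inequality, for $\Gamma_T\ge1$ and large $S_{\max}$, for a modified ensemble that is not told the number of changes. The modification combines two known tools, fixed-share weighting and log-determinant exploration. The proof consists of two short lemmas and Markov's inequality. It uses no confidence sets, change detection or detectability assumption.

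**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Regret bounds.

**KEYWORDS:** Piecewise stationary linear bandits; counterexample; exponential weights

## 1 INTRODUCTION

A recommender that learns from feedback must decide when its past data no longer describe the user. Linear contextual bandits with a piecewise constant parameter are a standard model of this problem. For this model, Wu et al. [14] proposed DenBand. It keeps several regression models, called *experts*, and pairs each with an *auditor* that judges, arm by arm, whether the expert can still be trusted. Their Theorem 2 says that the regret is comparable to that of a stationary learner restarted at every change.

That theorem needs the auditors to reject outdated experts, and we find two obstacles. First, its hypotheses force the auditors' window to be so short that even a large change on every arm can go unnoticed. Second, an auditor sees only the arms that are played, and DenBand plays an inferior arm too rarely to notice that it has become the best.

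Any valid version of the theorem must therefore change the algorithm or restrict the environments further. We keep the environments and change the algorithm. Experts are weighted by their predictive accuracy instead of being tested, and arms are drawn from a distribution that keeps exploring. The product of the weights' normalizing constants then accounts for both learning and change, which makes the proof short.

Our negative results concern DenBand itself, while our upper bound concerns only the modified algorithm. Neither bears on the experiments in [14].

## 2 RELATED WORK

One line of work handles abrupt changes by detecting them. DenBand extends the dLinUCB algorithm of Wu, Iyer and Wang [13]. Ding et al. [3] point out that LinUCB can miss changes on neglected arms. They add forced exploration and obtain a bound of a form close to that in [14]. Gerogiannis et al. [7] give a general reduction of this kind. These last two analyses combine a stationary regret theorem with bounds on false alarms and detection delay, under a detectability assumption. Our upper bound needs none of these components. Luo et al. [10] and Chen et al. [2] obtain switching bounds for general policy classes without detectability.

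A second line studies how adaptation fails. Garivier and Moulines [6] show that a policy that explores little in a stationary environment has large regret in a changing one. Our Theorem 2 applies their idea. The inertia of long averages, which drives our Theorem 1, is also familiar [11, 13]. What we add is the proof that DenBand's auditors prevent neither failure. We know of no earlier refutation of its theorem.

A third line reduces bandits to online regression, following Abe and Long [1] and Foster and Rakhlin [5]. This is the closest work to our upper bound. Our arm selection rule and Lemma 2 are uncentered versions of the log-determinant barrier of Foster et al. [4] and its guarantee. Our estimator is the fixed-share method of Herbster and Warmuth [9], in a continuous form like that of Zhang, Zhao and Sugiyama [16]. Lemma 3 uses a standard small-ball argument (see [8]) and a standard exponential-moment calculation (see [15]). We claim no novelty for these tools or for the square-root rate. We assemble them into one argument and prove every step.

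## 3 METHODOLOGY

We fix the model, describe the two algorithms, and then state the results. All proofs are in the Appendix.

### 3.1 Problem Setups

At round $t\le T$ the learner sees a finite pool $\mathcal A_t$ of arms with features $x_a\in\mathbb R^d$, $\|x_a\|_2\le1$. It picks $a_t$ and observes
$$r_t=x_t^\top\theta_t^*+\eta_t,\qquad x_t=x_{a_t}.$$
The $\eta_t$ are independent $N(0,\sigma^2)$, and $\|\theta_t^*\|_2\le1$. The fixed, unknown sequence $(\theta^*_t)$ changes $\Gamma_T$ times. Its shortest and longest stationary periods have lengths $S_{\min}$ and $S_{\max}$. The gap of an arm and the pseudo-regret are
$$g_t(a)=\max_{b\in\mathcal A_t}(x_b-x_a)^\top\theta_t^*\in[0,2],\qquad R(T)=\sum_{t=1}^Tg_t(a_t).$$
We write $\|x\|_H^2=x^\top Hx$.

An arm is *change-sensitive* between two periods if its mean rewards in them differ by more than $\Delta_L$. The detectability condition of [14] is the following.

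**Assumption 1.** *For any two periods, the difference exceeds $\Delta_H$ for at least a fraction $\rho$ of the change-sensitive arms.*

### 3.2 Two Dynamic Ensembles

**DenBand [14].** An expert that has absorbed the set of rounds $I$ holds
$$A=\lambda\mathbf I+\sum_{i\in I}x_ix_i^\top,\qquad \hat\theta=A^{-1}\sum_{i\in I}x_ir_i.$$
Its auditor keeps a window $W$ of its last $\tau$ observations and holds
$$C=\lambda\mathbf I+\sum_{i\in W}x_ix_i^\top,\qquad \hat\beta=C^{-1}\sum_{i\in W}x_i(x_i^\top\hat\theta-r_i).$$
Their confidence widths on arm $a$ are
$$B_a^\theta=\Big(3\sigma^2\sqrt{d\ln\tfrac{\lambda+|I|}{\lambda\delta_1}}+\sqrt\lambda\Big)\|x_a\|_{A^{-1}},\qquad B_a^\beta=\Big(\sigma^2\sqrt{d\ln\tfrac{\lambda+|W|}{\lambda\delta_2}}+\sqrt\lambda\Big)\|x_a\|_{C^{-1}}.$$
The expert is *admissible* for $a$ if
$$|x_a^\top\hat\beta|<B_a^\theta+B_a^\beta+\Delta_L.\tag{1}$$

DenBand starts with one expert and creates another whenever some arm has no admissible expert. It plays the arm with the largest index $x_a^\top\hat\theta+B_a^\theta$. The index is either averaged over the admissible experts (Option 1) or taken from one of them (Option 2). Each expert admissible for the played arm passes the observation to its auditor, and absorbs it if
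$$|x_t^\top\hat\theta-r_t|\le B_{a_t}^\theta+\Delta_L+\epsilon,\qquad\text{where }\mathbb P(|\eta_t|>\epsilon)=\delta_1.\tag{2}$$

The pseudocode of [14] differs from its text in two ways: it never removes old terms from $C$, and its residuals use the previous round's $\hat\theta$. Our proofs cover these variants and both options. The printed formula for $\epsilon$ also has a negative sign, evidently a misprint. Appendix 5.2 shows that the theorem fails with that sign too.

**The repaired ensemble.** Let $\bar\sigma=\max\{1,\sigma\}$, and let $\pi$ be the uniform distribution on $\{\theta:\|\theta\|_2\le2\}$. For a distribution $p$ on $\mathcal A_t$, let $H(p)=\mathbb E_{a\sim p}[x_ax_a^\top]$, viewed as an operator on the span of the pool.

> **Algorithm 1.** Input: $T$, $\bar\sigma$, $\gamma>0$. Set $w_1=\pi$. For $t=1,\dots,T$:
>
> 1. Compute $\bar\theta_t=\int\theta\,dw_t$.
> 2. Let $p_t$ maximize $F_t(p)=\mathbb E_{a\sim p}[x_a^\top\bar\theta_t]+\gamma^{-1}\ln\det H(p)$.
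> 3. Play $a_t\sim p_t$ and observe $r_t$.
> 4. Form the probability measure $v_t(d\theta)\propto e^{-(r_t-x_t^\top\theta)^2/(4\bar\sigma^2)}\,w_t(d\theta)$.
> 5. Set $w_{t+1}=(1-1/T)\,v_t+\pi/T$.

The measure $w_t$ is a mixture of $t$ experts, one created in each round. Each is a distribution fitted by squared loss to the data since its creation. Step 4 takes over the auditors' role by moving weight toward the experts that predict well.

### 3.3 Regret Analysis

Put $L=\ln\frac{\lambda+T}{\lambda\delta_1}$ and
$$\delta_3=1-(1-\delta_1)\big[(1-\delta_1)(1-\delta_2)\rho\big]^k.$$
In [14], $k\in[0,T]$ is the time elapsed since the first change after an expert's creation. Our counterexamples meet the hypotheses below for every such $k$, and our corollary needs them for only one.

**Claim (Theorem 2 of [14]).** *Suppose that*

- **(H1)** *Assumption 1 holds with $\Delta_H>4\sqrt\lambda+\Delta_L$ and $\Delta_L\le\sigma^2\sqrt{d\lambda L}/T$;*
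- **(H2)** $1<\tau\le S_{\min}\sigma^2\sqrt{d\lambda L}/(2\rho T)$;
- **(H3)** $\delta_2+\delta_3-\delta_2\delta_3\le1/(2S_{\max})$.

*Then with probability at least $(1-\delta_2)(1-\delta_3)$, DenBand satisfies*
$$R(T)\le2\Gamma_T\Big(3\sigma^2\sqrt{d\ln\tfrac{\lambda+U_T}{\lambda\delta_1}}+\sqrt\lambda\Big)\sqrt{S_{\max}d\ln\big(\lambda+\tfrac{S_{\max}}d\big)}+\Big(\frac1\rho+2\Big)\sigma^2\sqrt{d\lambda L},\tag{3}$$
*where $U_T\le T$ is the largest number of rounds absorbed by an expert.*

**The Claim is false.** Fix $\sigma\ge1$. For $T\ge101$, set
$$\lambda=\tfrac1{100},\quad\delta_1=\delta_2=T^{-24},\quad\Delta_L=\tfrac1T,\quad\Delta_H=\tfrac12,\quad\rho=1,\quad\kappa=\sigma\sqrt{6\ln T}.\tag{4}$$
Both counterexamples rest on a lemma saying that the auditors never intervene.

**Lemma 1 (Silent auditors).** *Use the parameters (4). Suppose $d\le2$ and every arm is a signed coordinate vector. Let $D=\max_{s,t}\|\theta_s^*-\theta_t^*\|_2$, and suppose $D\sqrt\tau\le\kappa$. With probability at least $1-2/T$, DenBand only ever has one expert, this expert absorbs every observation, and*
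$$|x_a^\top(\hat\theta_t-\theta_s^*)|\le D+B^\theta_{a,t}/3\qquad\text{for all }a,s,t.\tag{5}$$

**Theorem 1 (Linear regret of DenBand).** *Use (4), with $T$ even, $\sigma^2\sqrt L\ge80$ and $T>16\kappa^2$. Let $d=1$, with arms $+1$ and $-1$. Let $\theta_t^*=1$ for $t\le T/2$ and $\theta^*_t=-1/2$ afterwards. Then (H1) and (H3) hold, and $\tau=2$ satisfies (H2). For every $\tau$ satisfying (H2),*
$$\mathbb P\big(R(T)\ge T/2\big)\ge1-2/T.$$

The conditions hold for all large even $T$, and the right side of (3) is then $O(\sqrt T\ln T)$. So the Claim fails both in probability and in expectation. For example, at $\sigma=2$ and $T=10^8$ it promises regret below $1.6\times10^7$, while Theorem 1 gives at least $5\times10^7$. Since $\sigma=1$ is allowed, replacing $\sigma^2$ by $\sigma$ in the widths does not help.

The example also locates the error. Lemma 2 of [14], whose proof is omitted there, says that an outdated expert is unlikely to pass test (1). Here such an expert passes it throughout the second half.

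One might hope to drop (H2) and use a longer window. The next result rules this out.

**Theorem 2 (No window length suffices).** *Use (4) with the arms $e_1,e_2\in\mathbb R^2$. There is $c>0$, depending only on $\sigma$, with the following property. For all large $T$ divisible by $3$ and every $\tau\ge1$, some environment with $\Gamma_T=1$ and $S_{\min}\ge T/3$ satisfies (H1) and (H3) and gives*
$$\mathbb P\big(R(T)\ge cT/\ln T\big)\ge1/2.$$

**The bound for the repaired ensemble.** Let $b_t(a)=x_a^\top(\bar\theta_t-\theta_t^*)$ be the ensemble's prediction error. Define
$$f_t(\theta)=\exp\Big(\frac{\eta_t^2-(r_t-x_t^\top\theta)^2}{4\bar\sigma^2}\Big),\qquad Z_t=\int f_t\,dw_t,$$
so that $v_t=f_tw_t/Z_t$. The number $Z_t$ compares the ensemble's fit to $r_t$ with that of the true parameter.

**Lemma 2 (Regret forces error).** *In every round,*
$$\mathbb E_{a\sim p_t}[g_t(a)]\le\frac{d+1}\gamma+\frac\gamma2\,\mathbb E_{a\sim p_t}[b_t(a)^2].$$

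**Lemma 3 (Error costs fit).** *Let $T\ge7$.*

*(a) Given the past and $a_t$, the mean of $Z_t$ is at most $1-b_t(a_t)^2/(16\bar\sigma^2)$.*

*(b) On every sample path, $\prod_{t=1}^TZ_t\ge T^{-(d+1)(\Gamma_T+1)}$.*

Thus regret drives the product of the $Z_t$ down, but that product cannot fall far.

**Theorem 3 (Regret of Algorithm 1).** *For any environment of Section 3.1, any $T\ge7$, $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(T)\le\frac{2(d+1)T}\gamma+16\bar\sigma^2\gamma M,\qquad M=(d+1)(\Gamma_T+1)\ln T+\ln\frac1\delta.$$

There are two natural ways to choose $\gamma$.

**Case 1: $\Gamma_T$ is known.** Balancing the two terms gives $R(T)\le12\bar\sigma\sqrt{(d+1)TM}$. For $\delta=1/T$ this is
$$O\big(\bar\sigma d\sqrt{(\Gamma_T+1)T\ln T}\big)=O\big(\bar\sigma d\,(\Gamma_T+1)\sqrt{S_{\max}\ln T}\big).$$
This is the rate asserted in [14] without the factor $\sqrt{\ln S_{\max}}$, and it requires none of (H1)–(H3).

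**Case 2: $\Gamma_T$ is unknown.** The hypotheses of the Claim make a single choice of $\gamma$ sufficient.

**Corollary 1.** *Fix $d,\sigma,\lambda,\rho$. There is $S_0$ such that the following holds whenever (H2) and (H3) hold, $\Gamma_T\ge1$ and $S_{\max}\ge S_0$. Algorithm 1 with $\gamma=\sqrt{T/\ln(T/\delta_1)}$ satisfies (3), for any value $U_T\ge0$, with probability at least $1-\delta_1\ge(1-\delta_2)(1-\delta_3)$.*

The two extra conditions exclude cases in which (3) degenerates. Its leading term vanishes at $\Gamma_T=0$ and is undefined when $\lambda+S_{\max}/d<1$.

## 4 CONCLUSIONS & FUTURE WORK

The regret theorem of DenBand is false, and retuning the window does not repair it. A weighted ensemble with randomized exploration attains the asserted bound by an elementary argument.

The repair has two costs. Algorithm 1 requires integrals over a ball and a concave maximization in each round, and we have not analyzed their numerical approximation. It also gives up DenBand's arm-by-arm reuse of old experts. Proving a benefit from such reuse is a natural next step.

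## 5 APPENDIX

### 5.1 Proof of Lemma 1

Under (4) we have $\sigma\sqrt{\ln(1/\delta_i)}=2\kappa$ for $i=1,2$, and $\sigma\ge1$. This gives the first two of the bounds
$$B_a^\theta\ge6\kappa\|x_a\|_{A^{-1}},\qquad B_a^\beta\ge2\kappa\|x_a\|_{C^{-1}},\qquad\epsilon\ge\kappa+2.\tag{6}$$
For the third, let $y=\sqrt{6\ln T}+2$. Then
$$\mathbb P(|\eta_t|>\sigma y)\ge\sqrt{2/\pi}\,e^{-(y+1)^2/2}\ge e^{-10}T^{-6}>\delta_1,$$
so $\epsilon>\sigma y\ge\kappa+2$.

We generate the noise from independent $N(0,\sigma^2)$ variables $z_{j,n}$, as in the usual reward-stack model [12]. If $x_t=\pm e_j$ is the $n$-th play along coordinate $j$, set $\eta_t=\pm z_{j,n}$ with the same sign. This preserves the law of the process and gives $x_{t,j}r_t=\theta^*_{t,j}+z_{j,n}$.

Let $\mathcal E$ be the event that
$$\Big|\sum_{n\in J}z_{j,n}\Big|\le\kappa\sqrt{|J|}\quad\text{for all }j\text{ and all intervals }J\subseteq\{1,\dots,T\}.$$
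There are at most $2T^2$ such inequalities, and each fails with probability at most $e^{-\kappa^2/(2\sigma^2)}=T^{-3}$. Hence $\mathbb P(\mathcal E)\ge1-2/T$.

We work on $\mathcal E$ and use induction on $t$. Suppose that round $t$ starts with one expert, and that both it and its auditor have received all earlier observations. The matrices $A$ and $C$ are diagonal. Fix an arm $x_a=\pm e_j$, let $n$ count the earlier plays along coordinate $j$, and write $B=B^\theta_{a,t}$.

*The estimate is accurate.* For every $s$,
$$|\hat\theta_{t,j}-\theta^*_{s,j}|\le\frac{nD+\kappa\sqrt n+\lambda}{\lambda+n}\le D+\frac{2\kappa}{\sqrt{\lambda+n}}\le D+\frac B3.\tag{7}$$
This is (5).

The previous round's estimate has error at most $D+B$ in coordinate $j$. It needs a separate check only if it uses $n-1$ observations. For $n\ge2$, apply the first two inequalities of (7) with $n-1$, and use $\lambda+n\le2(\lambda+n-1)$. For $n=1$, that estimate is zero and its error is at most $1\le B$.

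*The expert is admissible.* The window contains $m\le\tau$ consecutive plays along coordinate $j$, and $C_{jj}\ge\lambda+m$ under either definition of $C$. Whichever estimate the residuals use,
$$|x_a^\top\hat\beta|\le\frac{m(D+B)+\kappa\sqrt m}{C_{jj}}\le B+\frac{D\sqrt\tau+\kappa}{\sqrt{C_{jj}}}\le B+B_a^\beta.$$
Since $\Delta_L>0$, test (1) passes for every arm, and no expert is created.

*The observation is absorbed.* For the played arm, (6), (7) and $D\le2$ give
$$|x_t^\top\hat\theta_t-r_t|\le D+B+\kappa\le B+\epsilon.$$
So test (2) passes, which completes the induction. ∎

### 5.2 Proofs of Theorems 1 and 2

We first check the hypotheses shared by both theorems. For $T\ge101$ we have $24\ln T\le L\le26\ln T$. Hence $\sigma^2\sqrt{d\lambda L}\ge1$, and also $\frac12>\frac25+\frac1T$. These are the two numerical conditions in (H1). For every $k\le T$,
$$\delta_2+\delta_3\le(2T+2)T^{-24}\le\frac1{2T},$$
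which gives (H3).

**Proof of Theorem 1.** Both mean rewards change by $3/2$, so Assumption 1 holds with $\rho=1$. Condition (H2) reads $1<\tau\le\sigma^2\sqrt L/40$, which allows $\tau=2$. For every such $\tau$,
$$D^2\tau\le\frac94\cdot\frac{\sigma^2\sqrt{26\ln T}}{40}\le\kappa^2.$$
So Lemma 1 applies, and on $\mathcal E$ a single expert absorbs everything. For $t>T/2$,
$$(\lambda+t-1)\,\hat\theta_t=\sum_{i<t}(\theta_i^*+z_{1,i})\ge\frac T2-\frac T4-\kappa\sqrt T>0.$$
The two arms have equal widths, so DenBand plays $+1$ throughout the second half. Each of these plays has gap $1$. ∎

**Proof of Theorem 2.** First run DenBand with the constant parameter $(1/2,0)$. Here $D=0$, so Lemma 1 applies for every $\tau$. Put $\alpha=3\sigma^2\sqrt{2L}+\sqrt\lambda$.

On $\mathcal E$, inequality (5) shows that the index of $e_1$ is always at least $1/2$. It also shows that the index of $e_2$ after $n$ plays of that arm is at most $2\alpha/\sqrt{\lambda+n}$. So $e_2$ is played at most $N=\lceil16\alpha^2\rceil=O(\ln T)$ times.

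Choose $4N$ disjoint intervals of length $h=\lfloor T/(12N)\rfloor$ in $(T/3,2T/3]$. On $\mathcal E$, at least $3N$ of them contain no play of $e_2$. By averaging, some fixed interval $J$ contains no such play with probability at least $\frac34(1-2/T)\ge\frac12$.

Now let the parameter switch permanently to $(1/2,3/4)$ at the start of $J$. Only $e_2$ is change-sensitive, and its mean moves by $3/4>\Delta_H$, so Assumption 1 holds. Couple the two runs using the same noise and tie-breaking. They make the same choices up to and including the first play of $e_2$ after the switch. Hence, with probability at least $1/2$, the second run plays $e_1$ throughout $J$. Its regret is then at least $h/4=\Omega(T/\ln T)$. ∎

**The printed sign of $\epsilon$.** Read literally, [14] sets $\epsilon=\sqrt2\,\sigma\,\mathrm{erf}^{-1}(\delta_1-1)<0$. Take the parameter sequence of Theorem 1, the values (4) with $\sigma=1/30$, and the arms $1$ and $-1/2$. For large $T$, (H1)–(H3) hold with $\tau=2$.

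A fresh expert has $B^\theta_a\le1+\sigma\sqrt{24\ln T}$, while $\epsilon\sim-\sigma\sqrt{48\ln T}$. For large $T$ the threshold in (2) is therefore negative, and no expert ever absorbs an observation. Every index is then the same positive multiple of $|x_a|$. So arm $1$ is always played, and $R(T)=3T/8$.

### 5.3 Proof of Theorem 3

**Proof of Lemma 2.** Let $V$ be the span of the pool. If $V=\{0\}$, all gaps are zero. Otherwise $e^{\gamma F_t}$ is continuous on the simplex and positive at the uniform distribution. So $p_t$ exists, and $H=H(p_t)$ is invertible on $V$.

Let $\bar x=\mathbb E_{a\sim p_t}[x_a]$, and let $x^*$ be the feature of a best arm. The derivative of $F_t$ at $p_t$ toward the point mass on that arm is nonpositive:
$$(x^*-\bar x)^\top\bar\theta_t+\frac{\|x^*\|_{H^{-1}}^2-\dim V}\gamma\le0.$$
Let $\xi$ be the projection of $\theta_t^*-\bar\theta_t$ onto $V$. Then $\|\xi\|_H^2=\mathbb E_{p_t}[b_t(a)^2]$, and $|\bar x^\top\xi|\le\|\xi\|_H$ by Jensen's inequality. Therefore
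$$\mathbb E_{p_t}[g_t(a)]=(x^*-\bar x)^\top(\bar\theta_t+\xi)\le\frac{d-\|x^*\|_{H^{-1}}^2}\gamma+\|x^*\|_{H^{-1}}\|\xi\|_H+1\cdot\|\xi\|_H.$$
Apply $yz\le y^2/\gamma+\gamma z^2/4$ to each of the last two terms. ∎

**Proof of Lemma 3.** Write $u_t(\theta)=x_t^\top(\theta-\theta_t^*)$, so that $\ln f_t=(2u_t\eta_t-u_t^2)/(4\bar\sigma^2)$.

(a) On the support of $w_t$ we have $|u_t|\le3$. The Gaussian moment formula and the inequality $e^{-y}\le1-y/2$ on $[0,9/8]$ give
$$\mathbb E_{\eta_t}[f_t]\le e^{-u_t^2/(8\bar\sigma^2)}\le1-\frac{u_t^2}{16\bar\sigma^2}.$$
Integrate against $w_t$, and use $\int u_t^2\,dw_t\ge(\int u_t\,dw_t)^2=b_t(a_t)^2$.

(b) Let $J$ be a stationary period with first round $s$ and length $n$. Step 5 gives $w_{t+1}\ge(1-1/T)f_tw_t/Z_t$ as measures. Iterating over $J$ and taking total masses,
$$\prod_{t\in J}Z_t\ge(1-1/T)^n\int\prod_{t\in J}f_t\,dw_s.\tag{8}$$

The ball of radius $n^{-1/2}$ about $\theta_s^*$ has $\pi$-measure $(2\sqrt n)^{-d}$. On this ball, each $u_t$ with $t\in J$ has average zero and satisfies $u_t^2\le1/n$. So $\sum_{t\in J}\ln f_t$ has average at least $-1/4$ there. By Jensen's inequality and $T\ge7$,
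$$\int\prod_{t\in J}f_t\,d\pi\ge(2\sqrt n)^{-d}e^{-1/4}\ge T^{-d}.$$
Finally, $w_1=\pi$, and $w_s\ge\pi/T$ for every $s$. Multiplying (8) over the periods gives
$$\prod_{t=1}^TZ_t\ge(1-1/T)^T\,T^{-\Gamma_T}\,T^{-d(\Gamma_T+1)}\ge T^{-(d+1)(\Gamma_T+1)}.\qquad∎$$

**Proof of Theorem 3.** Since $R(T)\le2T$, we may assume $\gamma\ge1$. Put $c=1/(16\bar\sigma^2\gamma)$. Then $cg_t\le1$, so $e^{cg_t}\le1+2cg_t$. Conditionally on the past and on $\mathcal A_t$, Lemmas 3(a) and 2 give
$$\begin{aligned}\mathbb E\big[e^{cg_t(a_t)}Z_t\big]&\le\mathbb E_{p_t}\big[(1+2cg_t)(1-c\gamma b_t^2)\big]\\&\le1+2c\,\mathbb E_{p_t}\big[g_t-\tfrac\gamma2b_t^2\big]\le e^{2c(d+1)/\gamma}.\end{aligned}$$
By iterated conditioning, $e^{cR(T)}\prod_tZ_t$ has mean at most $e^{2c(d+1)T/\gamma}$. Markov's inequality and Lemma 3(b) now give $cR(T)\le2c(d+1)T/\gamma+M$ with probability at least $1-\delta$. ∎

### 5.4 Proof of Corollary 1

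Write $S=S_{\max}$ and $\Lambda=\ln(T/\delta_1)\ge\ln S$. All constants depend only on $d,\sigma,\lambda,\rho$.

Since $L\le\Lambda+\ln(1+1/\lambda)$, condition (H2) gives $T\le KS\sqrt\Lambda$ for a constant $K$. Thus $\ln T\le\ln S+\ln(K\sqrt\Lambda)$. Condition (H3) gives $\delta_1\le\delta_3\le1/(2S)$, so $\ln S\le\ln(1/\delta_1)$. For large $S_0$, these inequalities imply
$$\Lambda\le3\ln(1/\delta_1),\qquad\ln T\le2\Lambda^{3/4}(\ln S)^{1/4}.$$

Apply Theorem 3 with $\delta=\delta_1$ and $\gamma=\sqrt{T/\Lambda}$. With probability at least $1-\delta_1$,
$$R(T)=O\Big(\sqrt{T\Lambda}+\Gamma_T\sqrt{T/\Lambda}\,\ln T\Big)=O\Big(\Gamma_T\sqrt{S\ln(1/\delta_1)}\,(\ln S)^{1/4}\Big).$$
Here we used $T\le2\Gamma_TS$ in the first term and $T\le KS\sqrt\Lambda$ in the second.

For any $U_T\ge0$, the right side of (3) is at least $6\sigma^2d\,\Gamma_T\sqrt{S\ln(1/\delta_1)\ln(S/d)}$. The ratio of our bound to this quantity is $O((\ln S)^{-1/4})$, which is below $1$ when $S_0$ is large. ∎
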